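\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\m}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Lap}{\mathsf L}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Scal}{Scal}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\ct}{ct}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}

\title{\bf Scalar curvature and optimal output perturbation under Gaussian differential privacy}
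\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how curvature changes the smallest error with which a manifold-valued summary, such as a sample Fr\'echet mean, can be released by output perturbation under $\mu$-Gaussian differential privacy. Let the summary have sensitivity $\Delta$, and put $\sigma=\Delta/\mu$. First, on every $d$-dimensional Riemannian manifold of bounded geometry, as $\sigma\to0$ and $\mu/\sigma\to0$, the minimax mean squared error is $d\sigma^2-\Lambda\sigma^4+o(\sigma^4)$. Here $\Lambda$ is the bottom of the spectrum of $-4\Lap+\frac23\Scal$, where $\Lap$ is the Laplacian and $\Scal$ the scalar curvature. The bound is attained by Brownian motion along an approximate backward Ricci flow, followed by shrinkage. In this regime privacy costs less on hyperbolic space of dimension at least four than on Euclidean space. Second, for fixed $\mu$ and $d\to\infty$ with $\sigma\sqrt d=D$, we find the exact leading-order error in constant curvature $\pm1$. It is $\arctan D$ on the sphere. For $D<1$ it is $\arsinh D$ on hyperbolic space, and $\artanh D$ on closed hyperbolic manifolds whose injectivity radii tend to infinity. On the latter it diverges for $D\ge1$.
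\end{abstract}

\section{Introduction}

Directions, shapes and covariance descriptors are modelled as points of a Riemannian manifold, and a sample of them is usually summarized by another point, its Fr\'echet mean. When the sample is confidential, the summary is randomized before publication. Gaussian differential privacy (GDP; \citealp{DRS}) gives a simple rule for doing so in $\R^d$. For sensitivity $\Delta$ and privacy budget $\mu$, one adds Gaussian noise of scale $\sigma=\Delta/\mu$ and incurs mean squared error $d\sigma^2$.

Several substitutes for this rule are available on manifolds. \citet{RBS} and \citet{Soto} treated pure differential privacy, and \citet{J23} introduced the Riemannian Gaussian (RG) mechanism. \citet{JCH} based an inference framework on the analytic calibration $\sigma=\Delta/\mu$. They use the RG mechanism on positively curved homogeneous manifolds and an exponential-wrapped Gaussian (EWG) mechanism on Hadamard manifolds. \citet{CJMH} calibrated heat and Langevin diffusions through a lower bound on the Ricci curvature. These papers show how curvature affects particular mechanisms. They leave open how it affects the best possible one: which curvature matters, whether it helps or hurts, and what noise should be used.

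We answer these questions for output perturbation, that is, for mechanisms that see the data only through the summary and protect every summary of sensitivity $\Delta$. No form of the noise, unbiasedness or symmetry is imposed. Let the manifold have bounded geometry, as all closed and all homogeneous manifolds do. Let the summary lie in $\Omega$, which is the whole manifold or a compact smooth domain. Our main result is that, as $\sigma\to0$ and $\mu/\sigma\to0$, the minimax mean squared error equals
\begin{equation}\label{eq:intro}
d\sigma^2-\Lambda\sigma^4+o(\sigma^4),\qquad
\Lambda=\inf\operatorname{spec}_\Omega\Big(-4\Lap+\tfrac23\Scal\Big),
\end{equation}
with Dirichlet conditions on any boundary. The same operator describes all error profiles that can be achieved to this order. For a Fr\'echet mean of $n$ observations, the regime is $n^{-1}\ll\mu\ll n^{-1/2}$, in which privacy noise dominates sampling error. Among analytically calibrated mechanisms, the condition $\mu/\sigma\to0$ is not needed.

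Formula \eqref{eq:intro} separates a local effect from a global one. Locally, only the scalar curvature matters, and positive scalar curvature helps. Globally, a spectral gap allows shrinkage. Negative curvature hurts through the first effect and can help through the second. On hyperbolic space $\Lambda=(d-1)(d-3)/3$, so the second effect wins from dimension four on. On $m\times m$ symmetric positive definite matrices (SPDMs), the two effects are of order $m^3$ and nearly cancel, leaving $\Lambda=-m(m-1)/12$.

The optimal mechanism runs Brownian motion for time $\sigma^2$ while the metric is deformed in the direction of its Ricci tensor. It then takes one gradient step. Its privacy guarantee is exact for all $\sigma$ below a threshold that depends only on the manifold, and it needs neither homogeneity nor a sign of curvature.

In high dimension, curvature changes the leading term. We find that term exactly in constant curvature, for every fixed $\mu$, when $d\to\infty$ and $\sigma\sqrt d=D$. The Euclidean Gaussian mechanism then has error $D$. The optimal error is $\arctan D$ on the unit sphere and, for $D<1$, $\arsinh D$ on hyperbolic space. On closed hyperbolic manifolds with injectivity radii tending to infinity, it is $\artanh D$ for $D<1$ and diverges for $D\ge1$. The same diffusion, suitably post-processed, attains each finite value, both for mean squared error and for the radius of a confidence ball.

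The paper connects private release with second-order estimation theory and with heat flow. The Dirichlet eigenvalue in the minimax risk for a bounded normal mean is due to \citet{Levit} and \citet{Bickel}. The closest statistical work is that of \citet{BL}, who obtained second-order minimax estimators for a point of a submanifold observed in ambient Gaussian noise. A curvature term with trace $-\frac23\Scal$ appears in the Cram\'er--Rao bound of \citet{Smith} for unbiased estimators, and \citet{Komaki} showed that negative curvature permits shrinkage in prediction. In those problems the noisy observation is given, whereas here it is the object being optimized. Our lower bound in fixed dimension is a finite-difference form of the van Trees inequality \citep{GL,Jupp}. Our privacy guarantee is the gradient estimate of \citet{BaL}, in the form given for super Ricci flows by \citet[Section~4]{Bamler}. In $\R^d$, optimality of Gaussian noise within classes of additive or unbiased mechanisms was studied by \citet{DSZ}, \citet{NT} and \citet{WBP}.

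Section~\ref{sec2} fixes the setting, and Section~\ref{sec3} states the results. Section~\ref{sec4} gives the mechanism explicitly on three standard spaces and compares it with earlier ones. Section~\ref{sec5} discusses limitations. The proofs are in the appendix.

\section{Preliminaries}\label{sec2}

\subsection{Basic Settings}

Let $(\m,g)$ be a complete connected Riemannian manifold of dimension $d\ge2$. We write $\rho$ for its distance, $\nu$ for its volume measure, $B(x,r)$ for closed balls, and $\Lap=\dv\nabla$ for its Laplacian. The Ricci tensor is $\Ric$ and its trace is $\Scal$. A tensor field belongs to $C_b^\infty$ if it and each of its covariant derivatives are bounded. The unit sphere is $S^d$, and the hyperbolic space of curvature $-1$ is $\HH^d$.

\begin{assumption}\label{as}
The manifold has bounded geometry: its injectivity radius is positive and its curvature tensor is in $C_b^\infty$. The set $\Omega$ is either $\m$ or a compact connected domain with smooth boundary.
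\end{assumption}

For a function $w\in C_b^\infty$, define
\begin{equation}\label{eq:Lambda}
\Lambda(\Omega;w)=\inf_u\int\Big\{4|\nabla u|^2+\big(\tfrac23\Scal+w\big)u^2\Big\}\,d\nu,
\qquad \Lambda(\Omega)=\Lambda(\Omega;0).
\end{equation}
The infimum is over \emph{test functions}, by which we mean smooth $u$ with compact support in the interior of $\Omega$ and $\int u^2d\nu=1$.

\subsection{Differential Privacy}

A mechanism is a Markov kernel $Q$ from $\Omega$ to $\m$. It releases $Z\sim Q_x$ when the summary equals $x$. Let $\Phi$ be the standard normal distribution function.

\begin{definition}
A mechanism is \emph{$(\Delta,\mu)$-private} if
\begin{equation}\label{eq:gdp}
Q_y(A)\le\Phi\big(\Phi^{-1}(Q_x(A))+\mu\big)
\end{equation}
for all Borel sets $A$ and all $x,y\in\Omega$ with $\rho(x,y)\le\Delta$. It is \emph{calibrated at scale $\sigma$} if it is $(\Delta,\Delta/\sigma)$-private for every $\Delta>0$.
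\end{definition}

Inequality \eqref{eq:gdp} says that $Q_x$ and $Q_y$ are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. Thus $Q$ is $(\Delta,\mu)$-private exactly when it gives a $\mu$-GDP release of every $\Omega$-valued summary with sensitivity at most $\Delta$. Throughout, $\sigma=\Delta/\mu$. The error of $Q$ and the minimax error are
\[
R_Q(x)=\int\rho^2(x,z)\,Q_x(dz),\qquad
\mathcal R(\Omega;\Delta,\mu)=\inf_Q\sup_{x\in\Omega}R_Q(x),
\]
where the infimum is over all $(\Delta,\mu)$-private mechanisms.

\subsection{Fr\'echet Means}

The sample Fr\'echet mean $\hat\eta_n$ minimizes $p\mapsto\sum_{i=1}^n\rho^2(p,X_i)$. Suppose that the data lie in a public ball $B(m_0,r)$. Suppose also that $r$ is less than half the injectivity radius and less than $\pi/(4\sqrt{\bar\kappa})$, where $\bar\kappa>0$ bounds the sectional curvature above. Then $\hat\eta_n$ is unique, lies in that ball, and has sensitivity at most $\Delta=C/n$, with $C$ depending only on $r$ and $\bar\kappa$ \citep{RBS}. Our results apply to its release with $\Omega=B(m_0,r)$. The conditions $\sigma\to0$ and $\mu/\sigma\to0$ become $n\mu\to\infty$ and $n\mu^2\to0$.

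\section{Theoretical Results}\label{sec3}

\subsection{The Ricci Flow Mechanism}

Consider the metrics
\begin{equation}\label{eq:flow}
g_t=g+t\Ric-ct^2g,\qquad 0\le t\le t_0 .
\end{equation}
We choose $c\ge0$ and $t_0>0$ so that the $g_t$ are uniformly equivalent to $g$ and
\begin{equation}\label{eq:super}
\partial_tg_t\le\Ric(g_t).
\end{equation}
Equality in \eqref{eq:super} is the Ricci flow, run backward at half speed. Algorithm~\ref{alg} defines the Ricci flow (RF) mechanism.

\begin{algorithm}[h]
\caption{RF Mechanism}\label{alg}
\textbf{Input:} Summary $x$, scale $\sigma$ with $\sigma^2\le t_0$, public function $f$ with $\nabla f\in C_b^\infty$.\\
\textbf{Output:} Private summary $Z$.
\begin{algorithmic}[1]
\State \textbf{Run} the diffusion $Y_t$ with generator $\frac12\Lap_{g_t}$ from $Y_0=x$, and set $Y=Y_{\sigma^2}$.
\State \textbf{Return} $Z=\exp_Y\{\sigma^2\nabla f(Y)\}$, computed in the metric $g$.
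\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy Guarantee]\label{thm:priv}
Under Assumption~\ref{as}, constants $c$ and $t_0$ as above exist and depend only on $(\m,g)$. If $\nabla\Ric=0$, one may take $c=0$ and any $t_0$ for which $g+t_0\Ric$ is positive definite. For $\sigma^2\le t_0$, the RF mechanism is calibrated at scale $\sigma$, as is any other fixed function of $Y$.
\end{theorem}

\begin{theorem}[Error of the RF Mechanism]\label{thm:up}
Under Assumption~\ref{as}, for fixed $f$ and $\sigma\to0$, the RF mechanism satisfies, uniformly in $x\in\m$,
\[
R_Q(x)=d\sigma^2+\sigma^4\Big(-\tfrac23\Scal+2\Lap f+|\nabla f|^2\Big)(x)+O(\sigma^5).
\]
\end{theorem}

\subsection{Optimal Error in Fixed Dimension}

The next bound holds for every private mechanism, with no regularity in $x$ beyond measurability.

\begin{theorem}[Lower Bound]\label{thm:low}
Under Assumption~\ref{as}, there are $C,\sigma_0>0$, depending only on $(\m,g)$, with the following property. If $\sigma\le\sigma_0$, then every $(\Delta,\mu)$-private mechanism and every test function $u$ satisfy
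\[
\int R_Q\,u^2\,d\nu\ \ge\ d\sigma^2-\sigma^4\int\Big(4|\nabla u|^2+\tfrac23\Scal u^2\Big)d\nu-C(\sigma^5+\Delta^2).
\]
\end{theorem}

The substitution $f=2\log u$ makes the two bounds meet, and gives our main result.

\begin{theorem}[Optimal Error]\label{thm:main}
Under Assumption~\ref{as}, let $\sigma\to0$ and $\mu/\sigma\to0$. Then
\[
\mathcal R(\Omega;\Delta,\mu)=d\sigma^2-\Lambda(\Omega)\,\sigma^4+o(\sigma^4).
\]
More generally, for each $w\in C_b^\infty$, with the infimum over $(\Delta,\mu)$-private mechanisms,
\begin{equation}\label{eq:main}
\sigma^{-4}\inf_Q\sup_{x\in\Omega}\big\{R_Q(x)-d\sigma^2-\sigma^4w(x)\big\}\longrightarrow-\Lambda(\Omega;w).
\end{equation}
The limit is the same if the infimum is restricted to mechanisms calibrated at scale $\sigma$, or to RF mechanisms. In those two cases only $\sigma\to0$ is required.
\end{theorem}

In this regime, therefore, the uniform guarantee $R_Q\le d\sigma^2+\sigma^4w+o(\sigma^4)$ is achievable if and only if $-4\Lap+\frac23\Scal+w$ is nonnegative on $\Omega$. When $\Omega=\m$, an optimal choice is $f=2\log u$, where $u$ is a positive eigenfunction, not necessarily square integrable, for the bottom of the spectrum.

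On closed manifolds the result has a topological form.

\begin{corollary}[Closed Manifolds]\label{cor}
Let $\Omega=\m$ be closed.
\begin{enumerate}
\item[(i)] As $\sigma\to0$ and $\mu/\sigma\to0$, the least volume-averaged error of a $(\Delta,\mu)$-private mechanism is
\[
d\sigma^2-\frac{2\sigma^4}{3\nu(\m)}\int\Scal d\nu+o(\sigma^4).
\]
For a surface, the coefficient of $\sigma^4$ is $-8\pi\chi(\m)/\{3\nu(\m)\}$.
\item[(ii)] Some metric on $\m$ has $\Lambda(\m)>0$ if and only if $d\ge5$ or $\m$ admits a metric of positive scalar curvature.
\end{enumerate}
\end{corollary}

By Theorem~\ref{thm:main}, part (ii) identifies the closed manifolds on which some geometry improves on the Euclidean error at order $\sigma^4$. Its spectral content is known \citep{KW,BD}; we include the short proof.

\subsection{Optimal Error in High Dimension}

On the sphere, the ratio of the two terms in Theorem~\ref{thm:main} is of order $d\sigma^2$. We now keep this quantity fixed.

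\begin{theorem}[Constant Curvature]\label{thm:high}
Fix $\mu>0$ and $D>0$. Let $d\to\infty$ with $\sigma=D/\sqrt d$ and $\Delta=\mu\sigma$. Define $s$ as follows, where $r>0$ is fixed.
\begin{enumerate}
\item[(a)] Let $\m=S^d$. If $\Omega=\m$, put $s=\arctan D$. If $\Omega=B(m_0,r)$ with $r\le\pi/2$, define $s\in(0,\pi/2)$ by $1/\sin^2s=1/D^2+1/\sin^2r$.
\item[(b)] Let $\m=\HH^d$ and $D<1$. If $\Omega=\m$, put $s=\arsinh D$. If $\Omega=B(m_0,r)$, define $s>0$ by $1/\sinh^2s=1/D^2+1/\sinh^2r$.
\item[(c)] Let $\Omega=\m$ be closed manifolds of constant curvature $-1$ whose injectivity radii tend to infinity. Put $s=\artanh D$ if $D<1$, and $s=\infty$ if $D\ge1$.
\end{enumerate}
In each case $\mathcal R(\Omega;\Delta,\mu)\to s^2$. Moreover, every sequence of $(\Delta,\mu)$-private mechanisms satisfies
\begin{equation}\label{eq:cover}
\inf_{x\in\Omega}Q_x\big(B(x,s')\big)\to0\qquad\text{for all }0<s'<s .
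\end{equation}
If $s<\infty$, a fixed function of the point $Y$ in Algorithm~\ref{alg}, with $c=0$, has maximal error tending to $s^2$, and for it the infimum in \eqref{eq:cover} tends to $1$ for all $s'>s$.
\end{theorem}

Thus $s$ is also the smallest asymptotic radius of a confidence ball for the summary, at every level in $(0,1)$. The formulas for balls are curved versions of the relation $1/s^2=1/D^2+1/r^2$ for a bounded normal mean \citep{Pinsker}. Cases (b) and (c) have the same local geometry, yet lie on opposite sides of the Euclidean value $D$. The threshold $D=1$ in (c) is where the flow $g_t=\{1-(d-1)t\}g$ becomes extinct.

\begin{remark}
Some restriction on $D$ is necessary in (b). Suppose that $Q_x(B(x,s'))\ge1/2$ for all $x\in\HH^d$, with $s'<D^2$. Iterating \eqref{eq:gdp} along a geodesic gives $Q_{m_0}(B(x,s'))\ge\Phi(-D\sqrt d-\mu)$ for $x\in B(m_0,D^2)$. Integrating over these $x$ yields
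\[
\Phi(-D\sqrt d-\mu)\le\frac{\nu(B(m_0,s'))}{\nu(B(m_0,D^2))}\le e^{-(d-1)(D^2-s')}.
\]
Hence $s'\ge D^2/2-o(1)$, and $D^2/2>\arsinh D$ for $D\ge2$.
\end{remark}

\section{Implementation}\label{sec4}

\subsection{Three Standard Spaces}

The spaces below have parallel Ricci tensor and constant scalar curvature. So $c=0$, and $\Lambda(\m)=4\lambda_0+\frac23\Scal$, where $\lambda_0$ is the bottom of the spectrum of $-\Lap$. Table~\ref{tab} uses the classical values of $\Scal$ and $\lambda_0$ for symmetric spaces \citep{Helgason}.

\begin{table}[h]
\centering
\caption{Coefficient of $\sigma^4$ in the minimax error of Theorem~\ref{thm:main}, with $\Omega=\m$.}\label{tab}
\begin{tabular}{lccc}
\toprule
$\m$ & $\Scal$ & $\lambda_0$ & $-\Lambda(\m)$\\
\midrule
$S^d$ & $d(d-1)$ & $0$ & $-2d(d-1)/3$\\
$\HH^d$ & $-d(d-1)$ & $(d-1)^2/4$ & $-(d-1)(d-3)/3$\\
$m\times m$ SPDMs & $-m(m-1)(m+2)/8$ & $m(m^2-1)/48$ & $m(m-1)/12$\\
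\bottomrule
\end{tabular}
\end{table}

In constant curvature $\kappa=\pm1$, the point $Y$ is ordinary Brownian motion at the time $\tau$ given by
\begin{equation}\label{eq:tau}
e^{\kappa(d-1)\tau}=1+\kappa(d-1)\sigma^2 .
\end{equation}
On $S^d$ one releases $Y$. On $\HH^d$ one needs $(d-1)\sigma^2<1$. In the upper half-space model, $u$ is the height raised to the power $(d-1)/2$, so the last step multiplies the height of $Y$ by $e^{(d-1)\sigma^2}$.

For SPDMs with the affine-invariant metric $\operatorname{tr}\{(X^{-1}dX)^2\}$, the Ricci eigenvalues are $0$ and $-m/4$, so the mechanism is defined for $\sigma^2<4/m$. Write $X=N\operatorname{diag}(e^{a_1},\dots,e^{a_m})N^\top$ with $N$ unit lower triangular. The metric becomes
\[
\sum_i da_i^2+2\sum_{i>j}e^{a_j-a_i}(N^{-1}dN)_{ij}^2 .
\]
On functions of $a$, therefore, $\Lap=\sum_i(\partial_i^2+2k_i\partial_i)$ with $k_i=(m+1-2i)/4$. The function $u=e^{-k\cdot a}$ satisfies $-\Lap u=\lambda_0u$, and the last step replaces $a_i$ by $a_i-\sigma^2(m+1-2i)/2$. This has the form of the triangular covariance estimator of \citet{JS}.

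\subsection{Comparison with Earlier Mechanisms}

The RG mechanism has density proportional to $\exp\{-\rho^2(x,\cdot)/(2\sigma^2)\}$. In normal coordinates the volume density is $1-\frac16\Ric(\xi,\xi)+O(|\xi|^3)$, so its error is $d\sigma^2-\frac13\Scal\sigma^4+o(\sigma^4)$. On a positively curved homogeneous manifold, the calibration $\sigma=\Delta/\mu$ thus recovers exactly half of the available gain.

The EWG mechanism adds Gaussian noise in the tangent space at $m_0$. On $\HH^d$, at distance $a$ from $m_0$, its error is $\sigma^2\{1+(d-1)a^{-2}\sinh^2a\}+o(\sigma^2)$. It is suboptimal already at first order.

Heat diffusion calibrated by a bound $\Ric\ge Kg$ corresponds to $g_t=(1+Kt)g$. The computation in Appendix~\ref{app:up} gives its error as $d\sigma^2-(\Scal/6+dK/2)\sigma^4+O(\sigma^5)$. This attains the bound in Corollary~\ref{cor}(i) only if $\Ric=Kg$.

\section{Concluding remarks}\label{sec5}

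For small noise and strong privacy, geometry enters the optimal error of output perturbation through the single operator $-4\Lap+\frac23\Scal$. The full Ricci tensor is used to shape the noise, but only its trace survives in the error.

The results have limits. An algorithm that uses the whole dataset may exploit more than the global sensitivity, and our lower bounds do not cover it. In fixed dimension and for fixed $\mu$, we prove optimality only among calibrated mechanisms. We do not determine the limit on $\HH^d$ for $D\ge1$. Finally, the privacy guarantee concerns the exact diffusion, and a numerical scheme would need its own analysis.

\appendix
\section{Proofs}

In Appendices~\ref{app:priv}--\ref{app:main}, constants depend only on $(\m,g)$ and on $f$ and $w$ where these appear. Fix $\delta>0$ with $3\delta$ less than the injectivity radius, and small enough that the metric coefficients, their inverse and their derivatives are uniformly bounded in normal coordinates of radius $3\delta$. In such coordinates $\xi$, centred at a point $p$ and with $\rho=|\xi|$,
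\begin{equation}\label{eq:normal}
\tfrac12\nabla\rho^2=\xi,\qquad \Hess\rho^2=2g+O(\rho^2),\qquad
\dv\xi=d-\tfrac13\Ric_p(\xi,\xi)+O(\rho^3).
\end{equation}
Fix also a smooth cutoff $\omega:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\delta]$ and to $0$ on $[2\delta,\infty)$.

\subsection{Proof of Theorem~\ref{thm:priv}}\label{app:priv}

For symmetric tensors $k$ of small $C^2$ norm, bounded geometry gives $|\Ric(g+k)-\Ric|\le C_0\|k\|_{C^2}$, in operator norms. Put $2c=C_0(\|\Ric\|_{C^2}+1)$. For small $t$ with $ct\le1$ we obtain $\Ric(g_t)\ge\Ric-2ctg=\partial_tg_t$. If $\nabla\Ric=0$, then $g+t\Ric$ has the same Levi-Civita connection as $g$. It therefore has the same Ricci tensor, and \eqref{eq:super} is an equality with $c=0$.

For the gradient estimate we follow \citet{BaL} and \citet{Bamler}, in a form that covers noncompact $\m$. Put $T=\sigma^2$. Let $F:\m\to[\epsilon,1-\epsilon]$ be smooth and constant outside a compact set, where $\epsilon>0$. The function $v(t,y)=\E\{F(Y_T)\mid Y_t=y\}$ solves $(\partial_t+\frac12\Lap_{g_t})v=0$ and takes values in $[\epsilon,1-\epsilon]$. Parabolic Schauder estimates in normal charts show that its derivatives are bounded on $[0,T]\times\m$.

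Put $h=\Phi^{-1}(v)$ and $q=|\nabla h|^2$, with gradients and norms taken in $g_t$. Then $(\partial_t+\frac12\Lap_{g_t})h=\frac12hq$. Bochner's formula and \eqref{eq:super} give
\begin{align*}
(\partial_t+\tfrac12\Lap_{g_t})q
&=|\Hess h|^2+\{\Ric(g_t)-\partial_tg_t\}(\nabla h,\nabla h)+\langle\nabla h,\nabla(hq)\rangle\\
&\ge q^2+h\langle\nabla h,\nabla q\rangle .
\end{align*}
Let $\tilde Y$ be the diffusion started at $x$ with generator $\frac12\Lap_{g_t}-h\langle\nabla h,\nabla\,\cdot\,\rangle$, whose drift is bounded. By It\^o's formula and Jensen's inequality, the bounded function $\bar q(t)=\E q(t,\tilde Y_t)$ satisfies $\bar q\,'\ge\bar q^{\,2}$ on $[0,T]$. This forces $q(0,x)=\bar q(0)\le1/T$.

Since $g_0=g$, the map $x\mapsto\Phi^{-1}\{\E_xF(Y_T)\}$ is $1/\sigma$-Lipschitz for $\rho$. Now approximate the indicator of a Borel set by such functions $F$, in $L^1$ of the sum of the laws of $Y_T$ started at $x$ and at $y$. This gives \eqref{eq:gdp} for $Y$, with $\mu=\rho(x,y)/\sigma$. Taking preimages gives it for any fixed measurable function of $Y$. \qed

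\subsection{Proof of Theorem~\ref{thm:up}}\label{app:up}

Use normal coordinates at $x$, write $\rho=\rho(x,\cdot)$, and put $T=\sigma^2$.

\emph{Moments.} Smooth $\rho$ at a fixed small scale outside $B(x,\delta)$ and square it. This gives a smooth function $\psi$ comparable to $\rho^2$, with $|\nabla\psi|^2\le C\psi$ and $|\Hess\psi|\le C(1+\psi)$. Hence $\Lap_{g_t}\psi^k\le C_k(\psi^{k-1}+\psi^k)$ for integers $k\ge1$. It\^o's formula with localization, Gronwall's inequality and induction on $k$ give $\E\psi^k(Y_t)\le C_kt^k$. Consequently
\begin{equation}\label{eq:mom}
\E\rho^j(Y_t)=O(t^{j/2})\qquad(j\ge1,\ t\le t_0).
\end{equation}
If $\varphi\in C_b^\infty$ and $\varphi(x)=0$, then $\Lap_{g_t}\varphi=\Lap\varphi(x)+O(\rho+t)$, and so
\begin{equation}\label{eq:dyn}
\E\varphi(Y_t)=\tfrac t2\Lap\varphi(x)+O(t^{3/2}).
\end{equation}
The constant depends on $\varphi$ only through its $C^3$ norm.

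\emph{The diffusion step.} Let $\ell=\omega(\rho)\rho^2$ and $\varphi_1=\omega(\rho)\Ric_x(\xi,\xi)$. From \eqref{eq:flow},
\[
\Lap_{g_t}\ell=\Lap\ell-t\langle\Ric,\Hess\ell\rangle+O(t|\nabla\ell|+t^2).
\]
With \eqref{eq:normal}, this gives on all of $\m$
\[
\tfrac12\Lap_{g_t}\ell=d-\tfrac13\varphi_1-t\Scal(x)+O(\rho^3+t\rho+t^2).
\]
By \eqref{eq:dyn}, $\E\varphi_1(Y_t)=t\Scal(x)+O(t^{3/2})$. Integrating over $[0,T]$ yields
\[
\E\ell(Y)=dT-\tfrac23\Scal(x)T^2+O(T^{5/2}).
\]

\emph{The gradient step.} Put $\varphi_2=\langle\nabla\ell,\nabla f\rangle$. Taylor's formula along the geodesic from $Y$ to $Z$ gives
\[
\ell(Z)=\ell(Y)+T\varphi_2(Y)+T^2|\nabla f(x)|^2+O\{T^2\rho(Y)+T^3\}.
\]
Near $x$ we have $\varphi_2=2\sum_i\xi^i\partial_if$, so $\varphi_2(x)=0$ and $\Lap\varphi_2(x)=4\Lap f(x)$. Thus $\E\varphi_2(Y)=2T\Lap f(x)+O(T^{3/2})$.

Finally, $|\rho^2-\ell|\le C\rho^6$ and $\rho(Z)\le\rho(Y)+CT$. By \eqref{eq:mom}, replacing $\ell(Z)$ by $\rho^2(Z)$ changes the expectation by $O(T^3)$. \qed

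\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}

Identify a unit-speed geodesic $\gamma$ with $(\gamma(0),\gamma'(0))$. Let $d\gamma$ be the Liouville measure, under which $\gamma(0)$ has measure $\nu$ and $\gamma'(0)$ has the uniform probability law on the unit sphere. This measure is invariant under time shifts of $\gamma$. The invariance will replace integration by parts.

\begin{lemma}\label{lem}
Let $Q$ be $(\Delta,\mu)$-private and let $u$ be a test function. Draw $X\sim u^2d\nu$ and then $Z\sim Q_X$. Let $b(x,z)\in T_x\m$ be smooth, and suppose that $b$ and its first three covariant derivatives in $x$ are bounded by $K$. Then
\[
\E\big[2\sigma^2\dv_xb-|b|^2\big](X,Z)\le d\sigma^2+4\sigma^4\int|\nabla u|^2d\nu+d\Delta^2(\sigma^2K+K^2).
\]
\end{lemma}

\begin{proof}
Fix $\gamma$. Put $x_\pm=\gamma(\pm\Delta/2)$, $u_\pm=|u(x_\pm)|$ and $M_\pm=u_\pm^2Q_{x_\pm}$, with $M_\pm=0$ if $u_\pm=0$. Let $\phi_\pm$ be the square roots of the densities of $M_\pm$ with respect to $M_++M_-$. Norms $\|\cdot\|$ are taken in $L^2(M_++M_-)$.

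By Blackwell's theorem \citep[see][]{DRS}, a pair of laws satisfying \eqref{eq:gdp} is the image of $(\mathcal N(0,1),\mathcal N(\mu,1))$ under a Markov kernel. Its Hellinger affinity is therefore at least $e^{-\mu^2/8}\ge1-\mu^2/8$. Hence
\[
\|\phi_+-\phi_-\|^2\le(u_+-u_-)^2+u_+u_-\mu^2/4 .
\]
Write $\beta(t)=\langle b(\gamma(t),z),\gamma'(t)\rangle$ and $A=2\sigma^2/\Delta$. Expanding a square gives
\begin{align*}
0&\le\big\|A(\phi_+-\phi_-)+\tfrac12\beta(0)(\phi_++\phi_-)\big\|^2\\
&\le A^2\big\{(u_+-u_-)^2+u_+u_-\mu^2/4\big\}+A\int\beta(0)\,d(M_+-M_-)+\tfrac12\int\beta(0)^2\,d(M_++M_-).
\end{align*}
We integrate the three terms against $d\gamma$.

By Cauchy--Schwarz and shift invariance,
\[
\int(u_+-u_-)^2d\gamma\le\frac{\Delta^2}d\int|\nabla u|^2d\nu,\qquad\int u_+u_-\,d\gamma\le1 .
\]
So the first term contributes at most $\sigma^2+(4\sigma^4/d)\int|\nabla u|^2d\nu$.

In the other terms, shift time so that $x_\pm$ becomes $\gamma(0)$. They become expectations in which $\gamma(0)=X$, $z=Z$, and $\gamma'(0)$ is uniform given $(X,Z)$. By Taylor's formula they are
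\begin{align*}
A\,\E\{\beta(-\Delta/2)-\beta(\Delta/2)\}&\le-2\sigma^2\E\beta'(0)+\sigma^2K\Delta^2/12,\\
\tfrac12\E\{\beta(-\Delta/2)^2+\beta(\Delta/2)^2\}&\le\E\beta(0)^2+K^2\Delta^2/2 .
\end{align*}
The averages of $\beta'(0)$ and $\beta(0)^2$ over directions are $(\dv_xb)/d$ and $|b|^2/d$. Add the three bounds and multiply by $d$.
\end{proof}

We now choose $b$. Let $\xi$ be the normal coordinates of $x$ centred at $z$, and let $\rho=\rho(x,z)$. Define
\[
b(x,z)=\omega(\rho)\Big\{(1-\sigma\rho^2)\,\xi-\tfrac13\sigma^2\Ric_z\xi\Big\}.
\]
The hypothesis of Lemma~\ref{lem} holds with $K$ independent of $\sigma\le1$. The Ricci term will cancel the dependence on direction, and the term $\sigma\rho^2$ will absorb the cubic remainder.

Let $\rho\le2\delta$ and $4\delta^2\sigma\le1$. By the Gauss lemma, inner products with the radial field $\xi$ are Euclidean. Since $\omega^2\le1$ and $(1-\sigma\rho^2)^2\le1-\sigma\rho^2$,
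\[
|b|^2\le\rho^2-\sigma\rho^4-\tfrac23\sigma^2\Ric_z(\xi,\xi)+C\sigma^3\rho^2 .
\]
By \eqref{eq:normal} and the identity $\dv(\Ric_z\xi)=\Scal(z)+O(\rho^2)$,
\[
\dv_xb\ge d-\tfrac13\Ric_z(\xi,\xi)-\tfrac13\sigma^2\Scal(z)-C(\rho^3+\sigma\rho^2).
\]
The cutoff contributes only where $\rho\ge\delta$, so it is covered by the term $C\rho^3$.

In $2\sigma^2\dv_xb-|b|^2$, the terms $\Ric_z(\xi,\xi)$ cancel. For the rest we use
\[
2C\sigma^2\rho^3\le\sigma\rho^4+C^2\sigma^3\rho^2,\qquad
\sigma^4|\Scal(z)-\Scal(x)|\le C\sigma^4\rho\le C(\sigma^3\rho^2+\sigma^5).
\]
With a new constant, this gives
\begin{equation}\label{eq:point}
2\sigma^2\dv_xb-|b|^2\ge2d\sigma^2-\tfrac23\sigma^4\Scal(x)-(1+C\sigma^3)\rho^2-C\sigma^5 .
\end{equation}
For $\rho>2\delta$ the left side is zero, and the right side is negative once $\sigma$ is small. So \eqref{eq:point} holds everywhere. Taking expectations and applying Lemma~\ref{lem},
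\[
(1+C\sigma^3)\,\E\rho^2(X,Z)\ge d\sigma^2-\sigma^4\int\Big(4|\nabla u|^2+\tfrac23\Scal u^2\Big)d\nu-C(\sigma^5+\Delta^2).
\]
For small $\sigma$ the right side is at most $2d\sigma^2$. Division by $1+C\sigma^3$ therefore lowers it by at most $2dC\sigma^5$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Bound the supremum in \eqref{eq:main} below by the average against $u^2d\nu$, apply Theorem~\ref{thm:low}, and optimize over $u$. The left side of \eqref{eq:main} is then at least
\[
-\Lambda(\Omega;w)-C(\sigma+\mu^2/\sigma^2).
\]
For a calibrated mechanism we may let $\Delta,\mu\to0$ with $\sigma$ fixed, which removes the term $\mu^2/\sigma^2$.

For the upper bound, suppose that $u>0$ solves $(-4\Lap+\frac23\Scal+w)u=\Lambda'u$ near $\Omega$. Suppose also that $f=2\log u$ near $\Omega$ and $\nabla f\in C_b^\infty$. Then $2\Lap f+|\nabla f|^2=4\Lap u/u$. By Theorems~\ref{thm:priv} and~\ref{thm:up}, the RF mechanism is calibrated and satisfies
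\[
R_Q-d\sigma^2-\sigma^4w=-\Lambda'\sigma^4+O(\sigma^5)\qquad\text{uniformly on }\Omega .
\]
It remains to find such $u$ with $\Lambda'$ equal or arbitrarily close to $\Lambda(\Omega;w)$.

If $\Omega=\m$ is closed, take the first eigenfunction.

If $\Omega=\m$ is noncompact, we use Theorem~1 of \citet{FCS}: on a complete noncompact manifold, a Schr\"odinger operator with smooth potential that is nonnegative on compactly supported functions annihilates some positive function. This gives $u$ with $\Lambda'=\Lambda(\Omega;w)$. Harnack's inequality and Schauder estimates in normal charts give $|\nabla^ku|\le C_ku$, so $\nabla\log u\in C_b^\infty$.

If $\Omega$ has a boundary, take the first Dirichlet eigenfunction of its $\epsilon$-neighbourhood $\Omega_\epsilon$. Multiply $2\log u$ by a cutoff that equals $1$ near $\Omega$ and is supported inside $\Omega_\epsilon$. A collar of the boundary provides diffeomorphisms $\Omega\to\overline{\Omega_\epsilon}$ that tend to the identity in $C^1$. Hence $\Lambda'\to\Lambda(\Omega;w)$ by \eqref{eq:Lambda}. Let $\sigma\to0$ first, and then $\epsilon\to0$.
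\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (i), take $u$ constant in Theorem~\ref{thm:low} and $f=0$ in Theorem~\ref{thm:up}. On a surface, $\int\Scal d\nu=4\pi\chi(\m)$.

For (ii), positive scalar curvature clearly gives $\Lambda>0$. Conversely, let $\Lambda>0$. If $d=2$, a constant test function shows that $\chi(\m)>0$, so $\m$ admits a round metric. If $d\in\{3,4\}$, then $c_d=(d-2)/\{4(d-1)\}\le1/6$. The conformal Laplacian
\[
-\Lap+c_d\Scal=6c_d\big(-\Lap+\tfrac16\Scal\big)+(1-6c_d)(-\Lap)
\]
is therefore positive. If $v$ is its first eigenfunction, then $v^{4/(d-2)}g$ has positive scalar curvature.

Now let $d\ge5$. For $\tilde g=e^{2\varphi}g$ and $v=e^{-(d-1)\varphi/3}$, the conformal change formulas give
\[
\big(-\Lap_{\tilde g}+\tfrac16\Scal_{\tilde g}\big)v
=e^{-2\varphi}v\Big\{\tfrac16\Scal_g+\tfrac1{18}(d-1)(d-4)|\nabla\varphi|^2\Big\}.
\]
Choose a Morse function, and a metric $g$ with positive scalar curvature near its finitely many critical points. If $\varphi$ is a large multiple of this function, the right side is positive everywhere. Pairing with the first eigenfunction shows that $\Lambda>0$ for $\tilde g$.
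\end{proof}

\subsection{Proof of Theorem~\ref{thm:high}}

Let $\kappa=\pm1$ be the curvature. Write $(\sn,\cs)=(\sin,\cos)$ if $\kappa=1$ and $(\sinh,\cosh)$ if $\kappa=-1$. Put $\ct=\cs/\sn$, so that $\ct^2=1/\sn^2-\kappa$, and put $\bar\Phi=1-\Phi$.

\subsubsection*{Lower bound}

It suffices to prove \eqref{eq:cover}, which implies $\liminf\mathcal R\ge s^2$. Fix $s'\in(0,s)$ and put $\mu_2=\mu D\ct s'$.

\emph{Step 1: a prior.} If $\Omega$ is a closed manifold, let $p$ be the uniform probability density and put $\mu_1=\mu$. Otherwise let $p$ be the radial density
\[
p(x)\propto j(a)/\sn^{d-1}a,\qquad a=\rho(m_0,x).
\]
Here $j$ is a continuous probability density supported in a compact interval $I\subset(0,r)$, and we read $r=\infty$ when $\Omega=\HH^d$. In this case put $\mu_1^2=\max_{a\in I}\mu^2(1+D^2\ct^2a)$. By the definition of $s$, we have $\mu_1<\mu_2$ in all cases, provided $I$ is close enough to $r$. Fix such an $I$.

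For a unit-speed geodesic $\gamma$, put $x_-=\gamma(0)$ and $x_+=\gamma(\Delta)$. Define probability measures
\[
\PP_\pm(d\gamma,dz)=p(x_\pm)\,Q_{x_\pm}(dz)\,d\gamma .
\]
By shift invariance, under $\PP_\pm$ the point $x_\pm$ has density $p$, the output has law $Q_{x_\pm}$, and the velocity of $\gamma$ at $x_\pm$ is uniform given $(x_\pm,z)$.

\emph{Step 2: the two measures are hard to distinguish.} For $\epsilon\in\R$ and $\lambda>0$, let $G_\lambda\sim\mathcal N(\lambda^2/2,\lambda^2)$ and
\[
H_\lambda(\epsilon)=\sup_{0\le\alpha\le1}\big\{\Phi(\Phi^{-1}(\alpha)+\lambda)-e^\epsilon\alpha\big\}=\E(1-e^{\epsilon-G_\lambda})_+ .
\]
The equality is the Neyman--Pearson lemma. This function is continuous in $\epsilon$ and increasing in $\lambda$, and $H_\lambda(-\infty)=1$. Put $U=\log\{p(x_+)/p(x_-)\}$. Applying \eqref{eq:gdp} for each $\gamma$ shows that every event $A$ satisfies
\[
\PP_+(A)-e^\epsilon\PP_-(A)\le\E_+H_\mu(\epsilon-U).
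\]

For the uniform prior, $U=0$. For the radial prior, let $a=\rho(m_0,x_+)$, and let $\theta$ be the outward radial component of $\gamma'(\Delta)$. Under $\PP_+$ these are independent, $a$ has density $j$, and $\sqrt d\,\theta\leadsto\mathcal N(0,1)$. The law of cosines gives
\[
\rho(m_0,x_-)=a-\Delta\theta+\tfrac12\Delta^2(1-\theta^2)\ct a+O(\Delta^3).
\]
Since $\Delta=\mu D/\sqrt d$, it follows that
\[
U=-(\mu D\ct a)\sqrt d\,\theta+\tfrac12(\mu D\ct a)^2+o_{\PP}(1).
\]
Given $a$, the limit law is that of $G_{\mu D\ct a}$. A sum of independent variables $G_\lambda$ and $G_{\lambda'}$ has the law of $G_{\sqrt{\lambda^2+\lambda'^2}}$. Hence, for any sequence of events and every $\epsilon$,
\begin{equation}\label{eq:comp}
\limsup_{d\to\infty}\big\{\PP_+(A)-e^\epsilon\PP_-(A)\big\}\le H_{\mu_1}(\epsilon).
\end{equation}

\emph{Step 3: an accurate output distinguishes them.} Take $d$ so large that $s'+2\Delta$ is less than the injectivity radius. Put $\rho_+=\rho(x_+,z)$. Let $\alpha_\pm$ be the angle at $x_\pm$ between $\gamma'$ and the minimizing geodesic to $z$. Under $\PP_\pm$, given $(x_\pm,z)$ with this angle defined, $\sqrt d\cot\alpha_\pm$ has a law that depends only on $d$ and tends to $\mathcal N(0,1)$.

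For $t>0$, let
\[
A=\{\rho_+=0\}\cup\big\{0<\rho_+\le s',\ \sqrt d\cot\alpha_+\ge t\big\}.
\]
Then $\PP_+(A)\ge\PP_+(\rho_+\le s')\,\bar\Phi(t)-o(1)$. The cotangent formula for the triangle $x_-x_+z$ reads
\[
\cot\alpha_-=\cs\Delta\,\cot\alpha_++\frac{\sn\Delta\,\ct\rho_+}{\sin\alpha_+}.
\]
On $A$, therefore, $z\ne x_-$ and $\sqrt d\cot\alpha_-\ge t\cs\Delta+\sqrt d\,\sn\Delta\,\ct s'$. This includes the degenerate cases $\rho_+=0$ and $\alpha_+=0$, in which $\alpha_-=0$. The lower bound tends to $t+\mu_2$, so $\limsup\PP_-(A)\le\bar\Phi(t+\mu_2)$.

Let $p^*=\limsup\PP_+(\rho_+\le s')$. By \eqref{eq:comp} and the concavity of $\alpha\mapsto\Phi(\Phi^{-1}(\alpha)+\mu_1)$,
\[
p^*\,\bar\Phi(t)\le\inf_\epsilon\big\{e^\epsilon\bar\Phi(t+\mu_2)+H_{\mu_1}(\epsilon)\big\}=\bar\Phi(t+\mu_2-\mu_1).
\]
As $\mu_2>\mu_1$, letting $t\to\infty$ gives $p^*=0$. Since $\PP_+(\rho_+\le s')$ is the prior average of $Q_x(B(x,s'))$, this proves \eqref{eq:cover}.

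\subsubsection*{Upper bound}

Let $s<\infty$. Then $1+\kappa(d-1)\sigma^2>0$, so by Theorem~\ref{thm:priv} every fixed function of $Y$ is $(\Delta,\mu)$-private.

Represent $S^d$ or $\HH^d$ as $\{y\in\R^{d+1}:[y,y]=1\}$, with $y_0>0$ if $\kappa=-1$. Here $[x,y]=x_0y_0+\kappa\,x_\perp\cdot y_\perp$, and $\cs\rho(x,y)=[x,y]$. For $v\in\R^{d+1}$, the function $\varphi=[v,\cdot]$ satisfies
\[
\Lap\varphi=-\kappa d\varphi,\qquad|\nabla\varphi|^2=\kappa([v,v]-\varphi^2).
\]
The point $Y$ is a Brownian motion $B_t$ at the time $\tau$ of \eqref{eq:tau}. We have $\tau=O(1/d)$ and $e^{\kappa d\tau}\to1+\kappa D^2$.

Suppose that $[v,v]\in\{0,1\}$ and that $[v,x]$ stays bounded. Then $N_t=e^{\kappa dt/2}\varphi(B_t)$ is a local martingale whose quadratic variation grows at rate at most $C(1+N_t^2)$ on $[0,\tau]$. Gronwall's inequality gives $\E(N_\tau-N_0)^2=O(1/d)$. With $W=e^{\kappa d\tau/2}Y$, we conclude that
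\begin{equation}\label{eq:W}
[W,W]\to1+\kappa D^2,\qquad [v,W]-[v,x]\to0\quad\text{in }L^2 .
\end{equation}
All limits below are in probability and uniform over $x\in\Omega$. The choice $v=x$ shows that $\E\cosh\rho(x,Y)$ is bounded when $\kappa=-1$. So $\rho^2(x,Y)$ is uniformly integrable for both signs of $\kappa$.

\emph{Closed manifolds.} Release $Y$. By \eqref{eq:W} with $v=x$, we have $\cs\rho(x,Y)\to(1+\kappa D^2)^{-1/2}$. Thus $\rho(x,Y)$ tends to $\arctan D$ on $S^d$ and to $\artanh D$ on $\HH^d$. Brownian motion on a closed hyperbolic manifold is the projection of that on $\HH^d$, and the projection does not increase distances.

\emph{The whole of $\HH^d$.} Fix $\zeta$ with $[\zeta,\zeta]=0$ and $\zeta_0>0$. Release
\[
Z=P/\sqrt{[P,P]},\qquad P=W+D^2\zeta/[\zeta,W].
\]
Apply \eqref{eq:W} with $v=x$ and with $v=\zeta/[\zeta,x]$. Both $[P,x]$ and $[P,P]$ tend to $1+D^2$. Hence $\cosh\rho(x,Z)\to\sqrt{1+D^2}$, that is, $\rho(x,Z)\to\arsinh D$. The distance $\rho(Y,Z)$ is deterministic and bounded, so $\rho^2(x,Z)$ is uniformly integrable.

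\emph{Balls.} Take $m_0=(1,0,\dots,0)$ and apply James--Stein shrinkage to the last $d$ coordinates:
\[
Z=P/\sqrt{[P,P]},\qquad P=\Big(W_0,\ \big(1-D^2/|W_\perp|^2\big)_+W_\perp\Big).
\]
Almost surely $[P,P]>0$. Put $y=\sn^2\rho(m_0,x)\le\sn^2r$, so that $x_0^2=1-\kappa y$. Applying \eqref{eq:W} with $v=m_0$ and with $v=x$ gives
\[
W_0-x_0\to0,\qquad|W_\perp|^2-(D^2+y)\to0,\qquad W_\perp\cdot x_\perp-y\to0 .
\]
Therefore both $[P,x]$ and $[P,P]$ equal
\[
1-\kappa y+\frac{\kappa y^2}{D^2+y}+o_{\PP}(1)=1-\frac{\kappa D^2y}{D^2+y}+o_{\PP}(1).
\]
The main term is positive and bounded away from zero. Hence $\cs\rho(x,Z)$ is positive with probability tending to one, and
\[
\sn^2\rho(x,Z)=\frac{D^2y}{D^2+y}+o_{\PP}(1)\le\sn^2s+o_{\PP}(1).
\]
On the sphere, distances are bounded. On $\HH^d$, the point $Z$ lies on the segment from $m_0$ to $Y$, so convexity gives $\rho(x,Z)\le\max\{r,\rho(x,Y)\}$.

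In every case the released point is within $s+o_{\PP}(1)$ of $x$, and its squared distance from $x$ is uniformly integrable. This gives the coverage statement and $\limsup\sup_xR_Q(x)\le s^2$. \qed

\end{document}
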